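\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\nnz}{nnz}

\title{The Complexity of Tensor Cycle Rank\\ and of Every Fixed Tensor Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
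Tensor networks with loops are used throughout physics and machine learning. The smallest one is the triangle: a tensor $A$ has cycle rank at most $k$ if $A_{i,j,l}=\tr(U_iV_jW_l)$ for some $k\times k$ matrices. [Deng, Gao, and Song 2023] gave a relative-error algorithm for this rank whose running time has a term exponential in $\poly(k)$.

We show that such a term is necessary and determine its exponent. Deciding whether the cycle rank is at most $k$ is complete for the existential theory of the reals. Under the Exponential Time Hypothesis (ETH), both deciding it and approximating the optimal error within any finite factor take time $2^{k^{4-o(1)}}$.

We then settle the decision problem for every fixed network $G$ that is not a tree. Let $\lambda$ be the largest number of edge-disjoint paths between two vertices of $G$. Deciding whether a tensor has bond dimension $k$ on $G$ is $\exists\R$-complete, can be done in time $2^{O(k^{2\lambda}\log k)}$ times a polynomial, and needs time $2^{k^{2\lambda-o(1)}}$ under ETH. The main tool is a rigidity theorem for partial matrix multiplication.
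\end{abstract}

\section{Introduction}

A tensor network stores a large array as a contraction of small cores placed on the vertices of a graph. When the graph is a tree, the smallest possible bond dimension is a maximum of matrix ranks, and an optimal representation is found by linear algebra \cite{o11,yl18}. Many networks used in practice have loops. Examples are tensor rings \cite{zzx+16} and projected entangled pair states (PEPS). Their cores are usually fitted by local search.

The smallest network with a loop is the triangle. Deng, Gao and Song \cite{dgs23} arrived at it from the inside recursion for probabilistic context-free grammars, which \cite{zpga23} had used to interpret masked language models. They studied the following rank.

\begin{definition}[Tensor cycle rank]
The cycle rank of a third-order tensor $A$ is the least $k$ for which there are $k\times k$ matrices $U_i,V_j,W_l$ with $A_{i,j,l}=\tr(U_iV_jW_l)$ for all $i,j,l$.
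\end{definition}

For $A\in\R^{n\times n\times n}$, their algorithm finds a $(1+\epsilon)$-approximation to the best tensor of cycle rank $k$ in time
\begin{align*}
O(\nnz(A))+n\poly(k,1/\epsilon)+\exp(O(k^6/\epsilon)),
\end{align*}
if bit complexity is ignored. The last term is a call to a general polynomial system solver. The objective passed to the solver has $O(k^4/\epsilon)$ unknowns, and no further use is made of the structure of a cycle.

It is not obvious that this cost is necessary. The same framework gives an exponential term for the train rank \cite{swz19}, where a constant-factor approximation takes polynomial time \cite{o11}. Moreover, a single core matrix has only $k^2$ entries, and a symmetric variant of the problem is solvable in polynomial time on smoothed inputs \cite{cllz22}. This paper answers the following question.
\begin{center}
\emph{What does a loop cost, as a function of the bond dimension?}
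\end{center}

\subsection{Our Result}

\begin{theorem}[Cycle rank, informal version of Theorem~\ref{thm:main} for the triangle]\label{thm:cycle}
Deciding whether an $n\times n\times n$ tensor has cycle rank at most $k$ is $\exists\R$-complete, and in particular NP-hard. Under ETH, for no $\delta>0$ can it be decided in time $2^{k^{4-\delta}}\poly(n)$. Nor can one find in this time a tensor of cycle rank at most $k$ whose error is within any finite factor of the optimum, even if some optimal solution has $O(\log n)$-bit integer entries.
\end{theorem}

So essentially all of the $k^4$ unknowns in \cite{dgs23} are needed. The same method determines the exponent of every network. Let $\lambda(G)$ be the largest number of edge-disjoint paths between two distinct vertices of $G$. A connected graph has $\lambda(G)\ge2$ exactly when it is not a tree.

\begin{theorem}[All networks, informal version of Theorem~\ref{thm:main}]\label{thm:networks}
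Fix a connected graph $G$ with $\lambda=\lambda(G)\ge2$. Deciding whether a tensor is a network on $G$ with bond dimension $k$ is $\exists\R$-complete. It can be done in time $2^{O(k^{2\lambda}\log k)}$ times a polynomial in the input size. Under ETH, the exponent $2\lambda$ cannot be lowered.
\end{theorem}

The exponent is $4$ for every ring, $8$ for PEPS on a square grid of side at least four, and $2(q-1)$ for the complete graph on $q$ vertices. It is not governed by the number of parameters. For instance, every wheel has exponent $6$, however large the degree of its hub.

The reduction has two further consequences that need no complexity assumption.
\begin{itemize}
\item Bit complexity cannot be ignored. There are tensors with entries in $\{0,\pm1,\pm2\}$ and cycle rank at most $k$ for which every decomposition of that size has an entry of magnitude $2^{2^{k^{4-o(1)}}}$ (Corollary~\ref{cor:bits}).
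\item It is undecidable whether, for some $N$, the Kronecker product of $A$ with the $N\times N$ matrix multiplication tensor has cycle rank at most $kN$ (Corollary~\ref{cor:undecidable}).
\end{itemize}

Our hard instances for approximation have optimal error zero. We make no claim about algorithms that are allowed an additive error or a larger output rank, nor about border cycle rank.

\paragraph{Roadmap.}
Section~\ref{sec:related} reviews earlier work, Section~\ref{sec:overview} outlines the proofs, and Section~\ref{sec:prelim} collects definitions and tools. Section~\ref{sec:cycle} reduces matrix equations to cycle rank. Section~\ref{sec:packing} packs many scalar equations into few matrix equations. Section~\ref{sec:network} proves the main theorem, and Section~\ref{sec:consequences} derives the two corollaries.

\section{Related Work}\label{sec:related}

\subsection{Tensor Networks}

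\paragraph{Algorithms.}
Relative-error algorithms that are exponential in the rank were developed for the classical, Tucker and train ranks in \cite{swz19}, and for the cycle rank in \cite{dgs23}. The work \cite{mwz24} avoids the polynomial system solver for several formats. It also gives bicriteria algorithms for general networks, in which the output rank is larger than $k$. The work \cite{cllz22} recovers smoothed symmetric cores in polynomial time when $k=\widetilde O(\sqrt n)$.

\paragraph{Geometry.}
Network ranks for arbitrary graphs are studied in \cite{yl18}. On cycles, the set of tensors of bounded rank need not be closed \cite{lqy12}. The recent work \cite{bg26} studies the closure for the triangle in small and unbalanced formats.

\subsection{Hardness}

\paragraph{Classical rank.}
The classical rank is NP-hard \cite{h90}. It is as hard as solving polynomial equations over the ground field \cite{s16,ss18}, and \cite{swz19} gives a $2^{k^{1-o(1)}}$ lower bound under ETH. Like these reductions, ours adds slices that force part of any optimal decomposition and then cancels that part. We also use the standard encoding of quadratic equations by a rank constraint \cite{bfs99}. The forcing step has to be different, because adding a rank-one term often leaves the cycle rank unchanged.

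\paragraph{Networks.}
Best rank-one approximation is NP-hard \cite{hl13}, and its hardness gives lower bounds in terms of $1/\epsilon$ \cite{swz19,mwz24}. These hold for trees as well and say nothing about $k$. Contracting a given PEPS is hard \cite{swvc07}, but there the graph grows. In our setting the graph is fixed and contraction takes polynomial time. To our knowledge, NP-hardness of computing the bond dimension was not previously known for any fixed graph.

\section{Technique Overview}\label{sec:overview}

\paragraph{Forcing one core.}
We start from the form $\tr(XYZ)$, with a corner of $X$ deleted and with the dimension shared by $Y$ and $Z$ reduced from $k$ to $k-r$. We prove that every decomposition of this form with bond dimension $k$ represents $X$ by itself, up to a change of basis on the bonds. Comparing ranks directly would determine the representation only up to an error of rank $O(r)$, and we need $r=k^{1-o(1)}$. To remove the error we first pass to subspaces on which the other two cores are uniformly dense, as in a Harder--Narasimhan filtration. We then show that nothing was discarded.

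\paragraph{From matrix equations to cycle rank.}
The deleted corner and the $r$ spare dimensions leave room for a computation. We place matrices $L\otimes I_u$ in the corner. The two identity factors, of sizes $u$ and $r$, then act as one space of dimension $ur$. In this way a system of equations in $t$ unknown $u^2\times u^2$ matrices fits into bond dimension $O(tu)$.

\paragraph{Packing scalar equations.}
Progression-free sets let one matrix product perform almost as many independent multiplications as the matrices have entries. This idea is classical \cite{b46,rs78,cw90}. Combined with a routing network, it expresses $d^2/3$ arbitrary scalar constraints by $d^{o(1)}$ equations in $d\times d$ matrices. With $d=k^{2-o(1)}$ we obtain $k^{4-o(1)}$ constraints.

\paragraph{General graphs.}
For the lower bound we merge the vertices of $G$ into three connected groups and send the computation along $\lambda$ edge-disjoint paths. This gives $d=k^{\lambda-o(1)}$. For the upper bound we guess one subspace for each cut of a Gomory--Hu tree. These cuts have at most $\lambda$ edges. Once the subspaces are fixed, every core is the solution of its own linear system.

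\section{Preliminary}\label{sec:prelim}

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$. The symbol $\F$ denotes an arbitrary field, and ranks are over $\R$ when no field is named. We use $e_a$ for standard basis vectors, $E_{a,b}=e_ae_b^\top$ for matrix units, and $\circ$ for the entrywise product. Input tensors are rational and are listed entry by entry. Constants in $O(\cdot)$ may depend on the fixed graph $G$.

We often use the following fact. If $Y$ has $h$ columns and $Z$ has $h$ rows, then the bilinear form $(Y,Z)\mapsto\tr(\Delta YZ)$ has rank $h\cdot\rank\Delta$. Substituting linear maps into a bilinear form cannot increase its rank.

\subsection{Tensor Ranks}

\begin{definition}[$G$-rank]
Let $G$ be a connected simple graph, and let $A$ be a tensor with one index $i_v$ for each vertex $v$. A $G$-decomposition with bond dimension $k$ assigns to each $v$ and each value of $i_v$ an array $g_{v,i_v}$, which has one index in $[k]$ for each edge at $v$. Contracting the arrays $g_{v,i_v}$ along all edges must give the entry of $A$ at $(i_v)_v$. The $G$-rank of $A$ is the least $k$ for which such a decomposition exists.
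\end{definition}

The cycle rank is the $G$-rank of the triangle. For the triangle we also need unequal bonds. We view a third-order tensor as a trilinear form. A \emph{$(k_1,k_2,k_3)$-decomposition} of $A$ consists of linear maps $\alpha,\beta,\gamma$ into $\F^{k_1\times k_2}$, $\F^{k_2\times k_3}$ and $\F^{k_3\times k_1}$ such that
\begin{align*}
A(x,y,z)=\tr(\alpha(x)\beta(y)\gamma(z)).
\end{align*}

\subsection{Systems of Equations}

\begin{definition}[Scalar system]
A scalar system of size $s$ is a list of $s$ constraints of the forms $z=0$, $z=1$, $z=x+y$ and $z=xy$.
\end{definition}

Solvability of scalar systems over $\R$ is complete for $\exists\R$, the class of problems that reduce to the existential theory of the reals (see \cite{ss18}).

A 3-CNF formula with $m$ clauses becomes a scalar system of size $O(m)$. One writes $x=xx$ and $x+\bar x=1$ for each variable, and sets the product of the negated literals of each clause to zero. All solutions of this system have values in $\{0,1\}$. By the sparsification lemma \cite{ipz01}, ETH implies that such systems cannot be decided in time $2^{o(s)}$.

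\begin{definition}[Matrix system]\label{def:matrix}
A $(t,d)$-system has unknowns $S_1,\dots,S_{t-1}\in\F^{d\times d}$, and we put $S_0=I_d$. Its equations are
\begin{align*}
\sum_{a,b=0}^{t-1}(L_e)_{b,a}\,S_aS_b=C_e,\qquad e=0,1,\dots,m,
\end{align*}
where $L_e\in\F^{t\times t}$ and $C_e\in\F^{d\times d}$ are given. We require that equation $0$ is $S_0S_0=I_d$, and that equation $a$ is $S_aS_0-S_0S_a=0$ for $1\le a<t$.
\end{definition}

The required equations hold trivially, so they can be added to any system.

\subsection{Progressions, Routing and Cuts}

\begin{lemma}[Behrend \cite{b46}]\label{lem:behrend}
Let $d=2^\ell$. In time $\poly(d)$ one can partition $\mathbb Z_d$ into $2^{O(\sqrt\ell)}$ classes such that, within a class, $\delta+\delta'=2\delta''$ implies $\delta=\delta'=\delta''$.
\end{lemma}

\begin{proof}
Let $p=\lceil\sqrt\ell\rceil$, and write $\delta\in\{0,\dots,d-1\}$ with $p$ digits in base $2^p$. Split each digit into its top bit and its remainder modulo $2^{p-1}$. The class of $\delta$ records the $p$ top bits, the sum of the squared remainders, and whether $\delta\ge d/2$.

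Within a class, the last item turns the congruence into an equality of integers. The top bits cancel and the remainders add without carries. So one vector of remainders is the midpoint of two others of the same length, and all three are equal.
\end{proof}

\begin{theorem}[Bene\v{s} \cite{b64}, Waksman \cite{w68}]\label{thm:benes}
Every permutation of $\{0,1\}^p$ is a product of $2p-1$ layers, computable in time $2^{O(p)}$. Each layer selects one coordinate and swaps some of the pairs that differ only in that coordinate.
\end{theorem}

\begin{theorem}[Gomory and Hu \cite{gh61}]\label{thm:gh}
There is a tree on the vertex set of $G$ such that deleting any tree edge $\{v,v'\}$ splits the vertices into the two sides of a minimum $v$--$v'$ cut of $G$. In particular, each of these cuts has at most $\lambda(G)$ edges.
\end{theorem}

\subsection{Solving Small Problems}

\begin{theorem}[Renegar \cite{r92}]\label{thm:renegar}
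Consider a Boolean formula of size $m$ whose atoms are sign conditions on polynomials in $\nu$ real variables, of degree at most $D\ge2$ and with $\tau$-bit integer coefficients. Its satisfiability can be decided in time $(mD)^{O(\nu)}\poly(\tau)$.
\end{theorem}

\section{Tensor Cycle Rank}\label{sec:cycle}

Throughout this section, $k_1,k_2,k_3,w,r$ are positive integers with
\begin{align}\label{eq:sizes}
k_1,k_2\ge2w,\qquad k_3\ge50r,\qquad h:=k_3-r.
\end{align}
The \emph{corner} of a matrix is its top left $w\times w$ block. Let $\cX\subset\F^{k_1\times k_2}$ be the space of matrices whose corner is zero.

\subsection{Rigidity of Partial Matrix Multiplication}

\begin{theorem}[Rigidity]\label{thm:rigid}
Let $\alpha:\cX\to\F^{k_1\times k_2}$, $\beta:\F^{k_2\times h}\to\F^{k_2\times k_3}$ and $\gamma:\F^{h\times k_1}\to\F^{k_3\times k_1}$ be linear maps with
\begin{align}\label{eq:partial}
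\tr(\alpha(X)\beta(Y)\gamma(Z))=\tr(XYZ)\qquad\text{for all }X,Y,Z.
\end{align}
Then there are invertible matrices $P,Q$ such that $\alpha(X)=PXQ$ for all $X\in\cX$.
\end{theorem}

\begin{proof}
The products $YZ$ span all matrices, and the last row and last column of $X\in\cX$ are unrestricted. Hence \eqref{eq:partial} implies that $\alpha$, $\beta$ and $\gamma$ are injective.

\paragraph{Step 1. Dense subspaces.}
For a subspace $\cU\subset\F^{k_2}$, let $f(\cU)$ be the dimension of the space of those $Y$ for which every column of $\beta(Y)$ lies in $\cU$. Choose $\cU$ to maximize $f(\cU)-0.8k_3\dim\cU$. Let $\cY$ be the corresponding space of matrices $Y$, and let $j=\codim\cU$. Maximality gives
\begin{align}
f(\cU)-f(\cU_0)&\ge0.8k_3\dim(\cU/\cU_0)\qquad\text{for all }\cU_0\subset\cU,\label{eq:dense}\\
\codim\cY&\le0.8k_3j.\label{eq:codim}
\end{align}
Since $\beta$ is injective, $\codim\cY\ge k_2h-k_3(k_2-j)=k_3j-k_2r$. With \eqref{eq:codim}, this gives $k_3j\le5k_2r$ and so $\codim\cY\le4k_2r$.

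Apply the same construction to the rows of $\gamma(Z)$. It gives a space $\cU'\subset\F^{k_1}$ of row vectors and a space $\cZ$ of matrices $Z$. They satisfy the analogues of \eqref{eq:dense} and \eqref{eq:codim}, and $\codim\cZ\le4k_1r$.

\paragraph{Step 2. Rank one on rectangles.}
Let $I\times J\subset[k_1]\times[k_2]$ be a rectangle that avoids the corner. Let $\rho$ be the rank of the bilinear form
\begin{align*}
\Phi\big((z_a)_{a\in I},(y_b)_{b\in J}\big)=\sum_{a,b}z_a\,\alpha(E_{a,b})\,y_b,\qquad z_a\in\cU',\ y_b\in\cU.
\end{align*}
We claim that $\rho\le1$. Write $\Phi(z,y)=\theta'(z)^\top\theta(y)$ with surjective linear maps $\theta,\theta'$ onto $\F^\rho$. On $\cZ^I\times\cY^J$, consider the form
\begin{align*}
\Psi\big((Z_a),(Y_b)\big)=\sum_{a,b}\tr\big(\gamma(Z_a)\alpha(E_{a,b})\beta(Y_b)\big)
=\Big(\sum_be_b^\top Y_b\Big)\Big(\sum_aZ_ae_a\Big).
\end{align*}
The second equality is \eqref{eq:partial}, and it shows that $\rank\Psi\le h$.

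For a lower bound, define $\Theta:\cY^J\to\F^\rho\otimes\F^{k_3}$ by applying $\theta$ to the tuple of $l$-th columns of the matrices $\beta(Y_b)$, for each $l\in[k_3]$. Define $\Theta'$ in the same way from $\theta'$ and the rows of the matrices $\gamma(Z_a)$. Then $\Psi$ is the standard pairing of $\Theta'$ with $\Theta$.

Order $J$, and let $F_i\subset\F^\rho$ be the image under $\theta$ of the tuples supported on the first $i$ positions. The $i$-th position induces a surjection $\cU\to F_i/F_{i-1}$. Let $\cU_i$ be its kernel. The map $\Theta$ sends the tuples supported on position $i$ into $F_i\otimes\F^{k_3}$. Modulo $F_{i-1}\otimes\F^{k_3}$, their image has dimension $f(\cU)-f(\cU_i)$. By \eqref{eq:dense}, this is at least $0.8k_3\dim(F_i/F_{i-1})$.

Summing over $i$ shows that the image of $\Theta$ has codimension at most $0.2k_3\rho$. The same holds for $\Theta'$. Therefore
\begin{align*}
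0.6k_3\rho\le\rank\Psi\le h<k_3,
\end{align*}
and $\rho\le1$.

\paragraph{Step 3. Nothing was discarded.}
Take $I=\{w+1,\dots,k_1\}$ and $J=[k_2]$. By Step 2, there are linear functionals $p_a$ on $\cU'$ and $q_b$ on $\cU$ with $z\alpha(E_{a,b})y=p_a(z)q_b(y)$. Since $\dim\cU=k_2-j$, there are $j$ linearly independent vectors $x\in\F^{k_2}$ with $\sum_bx_bq_b=0$.

For each such $x$ and each $a\in I$, the matrix $\alpha(e_ax^\top)$ vanishes as a form on $\cU'\times\cU$. By \eqref{eq:partial},
\begin{align*}
x^\top YZe_a=0\qquad\text{for all }Y\in\cY,\ Z\in\cZ,\ a\in I.
\end{align*}
Let $K$ be the space of row vectors $v\in\F^h$ with $vZe_a=0$ for all $Z\in\cZ$ and $a\in I$. These equations are $(k_1-w)\dim K$ independent conditions on $Z$. Hence $(k_1-w)\dim K\le4k_1r$, and $\dim K\le8r$.

Every $Y\in\cY$ satisfies $x^\top Y\in K$ for $j$ independent vectors $x$. It follows that
\begin{align*}
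\codim\cY\ge j(h-8r)\ge0.82k_3j.
\end{align*}
Comparing with \eqref{eq:codim} gives $j=0$, that is, $\cU=\F^{k_2}$. The transposed argument gives $\cU'=\F^{k_1}$.

\paragraph{Step 4. Gluing.}
Step 2 now gives vectors with $\alpha(E_{a,b})=p_aq_b^\top$ whenever $a>w$, and vectors with $\alpha(E_{a,b})=p'_a(q'_b)^\top$ whenever $b>w$. All of them are nonzero, because $\alpha$ is injective. The two factorizations describe the same matrices when $a,b>w$. So after rescaling the primed vectors we have $p'_a=p_a$ and $q'_b=q_b$ for $a,b>w$.

Let $P$ have columns $p'_a$ and let $Q$ have rows $q_b^\top$. Then $\alpha(X)=PXQ$ on $\cX$. Injectivity of $\alpha$ on the last column and on the last row shows that $P$ and $Q$ are invertible.
\end{proof}

\subsection{From Matrix Equations to Cycle Rank}

Fix a $(t,d)$-system and a factorization $d=ur$. Put $w=tu$, and assume \eqref{eq:sizes}. Let $\wh L_e\in\F^{k_1\times k_2}$ have corner $L_e\otimes I_u$ and zeros elsewhere. Define the trilinear form
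\begin{align}\label{eq:tensor}
A\big((X,\xi),(Y,y),(Z,z)\big)=\tr\Big(\Big(X+\sum_e\xi_e\wh L_e\Big)YZ\Big)+\sum_e\xi_e\,y^\top C_ez,
\end{align}
where $X\in\cX$, $\xi\in\F^{m+1}$, $Y\in\F^{k_2\times h}$, $Z\in\F^{h\times k_1}$ and $y,z\in\F^d$.

\begin{theorem}\label{thm:matrix}
The form \eqref{eq:tensor} has a $(k_1,k_2,k_3)$-decomposition over $\F$ if and only if the $(t,d)$-system has a solution over $\F$.
\end{theorem}

\begin{proof}
Suppose that $B\in\F^{k_2\times r}$ is supported on its first $w$ rows and $D\in\F^{r\times k_1}$ on its first $w$ columns. Split these parts into blocks $B^a\in\F^{u\times r}$ and $D^b\in\F^{r\times u}$, for $0\le a,b<t$. Then $BD$ is supported on the corner, and
\begin{align}\label{eq:blocks}
\tr(\wh L_eBD)=\sum_{a,b}(L_e)_{b,a}\tr(B^aD^b).
\end{align}
The form $\tr(B^aD^b)$ is a perfect pairing between two spaces of dimension $d$.

\paragraph{From a solution to a decomposition.}
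Reshape $y^\top S_a$ into a matrix $B^a(y)$ and $S_bz$ into a matrix $D^b(z)$, so that $\tr(B^a(y)D^b(z))=y^\top S_aS_bz$. By \eqref{eq:blocks}, the three maps
\begin{align}\label{eq:witness}
X+\sum_e\xi_e\wh L_e,\qquad
\begin{bmatrix}Y&B(y)\end{bmatrix},\qquad
\begin{bmatrix}Z\\D(z)\end{bmatrix}
\end{align}
form a decomposition of $A$.

\paragraph{Removing the forced part.}
Conversely, let $\alpha,\beta,\gamma$ be a decomposition. Write $\by=(Y,y)$ and $\bz=(Z,z)$. Setting $\xi,y,z$ to zero and applying Theorem~\ref{thm:rigid} gives $\alpha(X,0)=PXQ$. Replace $(\alpha,\beta,\gamma)$ by $(P^{-1}\alpha Q^{-1},Q\beta,\gamma P)$. We may then write
\begin{align*}
\alpha(X,\xi)=X+\sum_e\xi_e(\wh L_e-\Delta_e)
\end{align*}
for some matrices $\Delta_e$. Comparing the terms that are linear in $X$ shows that $\beta(\by)\gamma(\bz)-YZ$ is supported on the corner. In particular, its last row and last column vanish.

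Let the $i$-th row of $R\in\F^{h\times k_3}$ be the last row of $\beta(E_{k_2,i},0)$. Let the $i$-th column of $R'\in\F^{k_3\times h}$ be the last column of $\gamma(E_{i,k_1},0)$. Then
\begin{align*}
R\gamma(\bz)=Z,\qquad\beta(\by)R'=Y,\qquad RR'=I_h.
\end{align*}
So $I-R'R$ is an idempotent of rank $r$. Factor it as $JJ'$, where $J$ has $r$ columns. We obtain $\beta(\by)\gamma(\bz)-YZ=\beta(\by)J\cdot J'\gamma(\bz)$.

This product is supported on the corner. It therefore equals $B(\by)D(\bz)$, where $B(\by)$ keeps only the first $w$ rows of $\beta(\by)J$, and $D(\bz)$ keeps only the first $w$ columns of $J'\gamma(\bz)$. The coefficient of $\xi_e$ now reads
\begin{align}\label{eq:star}
\tr\big(\wh L_eB(\by)D(\bz)\big)-\tr\big(\Delta_eB(\by)D(\bz)\big)=\tr(\Delta_eYZ)+y^\top C_ez.
\end{align}

\paragraph{All $\Delta_e$ vanish.}
First take $e=0$, and compare the ranks of the two sides as bilinear forms in $(\by,\bz)$. The left side has rank at most $d+r\rank\Delta_0$. The right side has rank $h\rank\Delta_0+d$. Since $h>r$, we get $\Delta_0=0$, and so
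\begin{align*}
\tr\big(B^0(\by)D^0(\bz)\big)=y^\top z.
\end{align*}
Hence $y\mapsto B^0(0,y)$ and $z\mapsto D^0(0,z)$ are bijections, and $B^0(Y,0)=0$ and $D^0(Z,0)=0$.

Next take $e=a$ with $1\le a<t$, and set $y=z=0$. The first term of \eqref{eq:star} is $\tr(B^aD^0)-\tr(B^0D^a)$, which is now zero. Thus $h\rank\Delta_a\le r\rank\Delta_a$, and $\Delta_a=0$. For general $\by,\bz$, equation \eqref{eq:star} becomes
\begin{align}\label{eq:anchor}
\tr\big(B^a(\by)D^0(\bz)\big)=\tr\big(B^0(\by)D^a(\bz)\big).
\end{align}
For $\by=(Y,0)$ the right side is zero. Since $D^0$ is onto, $B^a(Y,0)=0$. This holds for every $a$, so $B(Y,0)=0$.

Finally, for any $e$, setting $y=z=0$ in \eqref{eq:star} gives $\tr(\Delta_eYZ)=0$ for all $Y,Z$. Hence $\Delta_e=0$.

\paragraph{Reading off the solution.}
Set $Y=0$ and $Z=0$. Define $S_a$ by letting $y^\top S_az$ be the common value in \eqref{eq:anchor}, and put $S_0=I_d$. Because the pairing is perfect, $B^a(y)=B^0(S_a^\top y)$ and $D^b(z)=D^0(S_bz)$. Therefore $\tr(B^a(y)D^b(z))=y^\top S_aS_bz$. By \eqref{eq:blocks} and \eqref{eq:star}, the matrices $S_a$ satisfy every equation.
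\end{proof}

\section{Packing Scalar Equations}\label{sec:packing}

Let $d=2^\ell$, and index rows and columns by $\mathbb Z_d$. A \emph{matrix program} is a straight-line program whose operations are addition, subtraction and multiplication of $d\times d$ matrices. Its constants are $0/1$ matrices.

\begin{lemma}\label{lem:program}
The entrywise product $X\circ Y$, and any fixed permutation of the entries of $X$, are computed by matrix programs of length $2^{O(\sqrt\ell)}$. The programs are valid over every field and can be constructed in time $\poly(d)$. On integer inputs with entries $O(1)$, all intermediate entries are $O(d)$.
\end{lemma}

\begin{proof}
Define two shears by $\sigma(X)_{a,a+\delta}=X_{a,\delta}$ and $\sigma'(X)_{a+\delta,\delta}=X_{a,\delta}$. Let $\Pi$ be the cyclic shift matrix, and let $H_i$ be the diagonal matrix whose $a$-th entry is the $i$-th bit of $a$. The $\ell$ steps
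\begin{align*}
X\gets H_iX\Pi^{2^i}+(I-H_i)X,\qquad i=0,\dots,\ell-1,
\end{align*}
compute $\sigma$. In the same way, $\sigma^{-1}$ and $\sigma'$ have programs of length $O(\ell)$.

Let $\mathcal C$ be a class from Lemma~\ref{lem:behrend}, with diagonal indicator matrix $H_{\mathcal C}$. Put
\begin{align*}
W=\sigma^{-1}\big(\sigma(XH_{\mathcal C})\cdot\sigma(\sigma'(YH_{\mathcal C}))\big),
\qquad\text{so that}\qquad
W_{a,\eta}=\sum_{\substack{\delta,\delta'\in\mathcal C\\\delta+\delta'=\eta}}X_{a,\delta}\,Y_{a+\delta-\delta',\delta'}.
\end{align*}
For $\delta\in\mathcal C$, Lemma~\ref{lem:behrend} gives $W_{a,2\delta}=X_{a,\delta}Y_{a,\delta}$. Hence
\begin{align*}
W\sum_{\delta\in\mathcal C}E_{2\delta,\delta}=(X\circ Y)H_{\mathcal C}.
\end{align*}
Summing over the classes yields $X\circ Y$.

For a permutation, identify the positions with $\{0,1\}^{2\ell}$ and apply Theorem~\ref{thm:benes}. Let $X'$ be obtained from $X$ by flipping one fixed bit of every position. This is a left or right multiplication by a permutation matrix. A layer is the map $X\mapsto X+M\circ(X'-X)$ for a $0/1$ matrix $M$, and there are $O(\ell)$ layers.

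Each entry of $W$ is a sum of at most $d$ products, and every entrywise product above receives inputs of size $O(1)$. This gives the bound on intermediate entries.
\end{proof}

\begin{lemma}\label{lem:packing}
Suppose $d^2\ge3s$. In time $\poly(d)$, a scalar system of size $s$ can be turned into a $(t,d)$-system with $t,m\le2^{O(\sqrt\ell)}$ and coefficients in $\{0,\pm1,\pm2\}$, such that the following hold.
\begin{itemize}
\item Over every field, the two systems are equisolvable. Every solution of the matrix system contains a solution of the scalar system among its entries.
\item If the scalar system has a $0/1$ solution over $\mathbb Z$, then the matrix system has an integer solution with entries $O(d)$.
\end{itemize}
\end{lemma}

\begin{proof}
Give each constraint three private positions in an unknown matrix $X$, two for its inputs and one for its output. A constant constraint uses only its output position.

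Let the permutation $\pi_0$ cycle through the positions that hold each variable. For $i=1,2$, let $\pi_i$ swap the output position of every constraint with its $i$-th input position. Let the $0/1$ matrix $M$ mark all output positions. Let $M_\times$, $M_+$ and $M_1$ mark the output positions of products, of sums, and of constraints $z=1$. The scalar system is equivalent to
\begin{align*}
X=\pi_0X,\qquad M\circ X=M_\times\circ\pi_1X\circ\pi_2X+M_+\circ(\pi_1X+\pi_2X)+M_1.
\end{align*}
Expand both equations by Lemma~\ref{lem:program}, and introduce an unknown for each constant and each intermediate matrix. After multiplying linear terms by $S_0$, every instruction and both final equalities have the form in Definition~\ref{def:matrix}. For the second item, set the unused entries of $X$ to zero.
\end{proof}

\section{Tensor Network Rank}\label{sec:network}

Fix a connected simple graph $G$ with edge set $\mathcal E$ and $\lambda=\lambda(G)\ge2$.

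\subsection{The Reduction}

\begin{theorem}\label{thm:reduction}
A polynomial-time algorithm maps each scalar system of size $s\ge2$ to an integer
\begin{align*}
k\le s^{1/(2\lambda)}\,2^{O(\sqrt{\log s})}
\end{align*}
and a tensor $A_G$ with entries in $\{0,\pm1,\pm2\}$. Over every field, $A_G$ has $G$-rank at most $k$ if and only if the system is solvable. If the system has a $0/1$ solution over $\mathbb Z$, then there is a decomposition with integer entries $O(s)$.
\end{theorem}

\begin{proof}
Let $u$ be the least power of two with $u^{2\lambda}\ge3s$. Put $d=u^\lambda$ and $r=u^{\lambda-1}$. Lemma~\ref{lem:packing} gives a $(t,d)$-system. Put $w=tu$ and $k=50|\mathcal E|w$. This $k$ has the stated size.

\paragraph{Three connected parts.}
Choose $\lambda$ edge-disjoint paths between two vertices $v_2$ and $v_3$, with as few edges in total as possible. Direct them towards $v_3$. Their union has no directed cycle, since deleting one would leave an integral flow of the same value with fewer edges.

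In a topological order of the union, $v_2$ comes first. Let $v_1$ be the second vertex. Only an edge from $v_2$ can enter it, and $G$ is simple, so exactly one path visits $v_1$. In particular $v_1\ne v_3$.

Start with $\mathcal P_1=\{v_1\}$ and $\mathcal P_2=\{v_2\}$, and let $\mathcal P_3$ consist of all other vertices on the paths. The set $\mathcal P_3$ is connected, because each of its vertices reaches $v_3$ through later vertices. Add the remaining vertices one at a time, each to a part in which it has a neighbor.

We obtain three connected parts. Among the path edges, one joins $\mathcal P_2$ to $\mathcal P_1$, one joins $\mathcal P_1$ to $\mathcal P_3$, and $\lambda-1$ join $v_2$ to $\mathcal P_3$. All other path edges lie inside $\mathcal P_3$.

\paragraph{The merged tensor.}
Group the indices on the edges between $\mathcal P_3$ and $\mathcal P_1$ into one index of range $k_1$. Define $k_2$ from the edges between $\mathcal P_1$ and $\mathcal P_2$, and $k_3$ from those between $\mathcal P_2$ and $\mathcal P_3$. Then $k_1,k_2\ge k$ and $k_3\ge k^{\lambda-1}$, so \eqref{eq:sizes} holds.

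Call an index on an edge between two parts \emph{small} if it is
\begin{itemize}
\item at most $w$, on the two path edges at $v_1$;
\item at most $u$, on the $\lambda-1$ path edges from $v_2$ to $\mathcal P_3$;
\item equal to $1$, on any other edge between parts.
\end{itemize}
The three groups have $w$, $w$ and $r$ tuples of small indices, respectively. List these tuples first in $[k_1]$ and $[k_2]$, and last in $[k_3]$. Let $A$ be the tensor \eqref{eq:tensor}.

\paragraph{Spreading it over $G$.}
The coordinates of $X$ are the index tuples on the edges leaving $\mathcal P_1$ that are not all small. The coordinates of $Y$ (respectively $Z$) are the tuples on the edges leaving $\mathcal P_2$ (respectively $\mathcal P_3$) that are not all small on the edges between $\mathcal P_2$ and $\mathcal P_3$. In each case, classify the tuples by the first relevant edge whose index is not small. This partitions them into at most $|\mathcal E|$ product sets, which we call boxes.

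The tensor index at a vertex $v\in\mathcal P_p$ consists of a flag and a local value. The flag is either a box of mode $p$ or the symbol $*$.
\begin{itemize}
\item If the flag is a box, the local value is a choice of indices, allowed by the box, on the edges from $v$ to other parts.
\item If the flag is $*$, the local value at $v_p$ names a coordinate of $\xi$, $y$ or $z$, for $p=1,2,3$ respectively. At all other vertices it is trivial.
\end{itemize}
The index tuples on $\mathcal P_p$ that have a common flag correspond bijectively to the coordinates of mode $p$ of $A$. Let $A_G$ equal $A$ when every part has a common flag, and let it be zero otherwise. It has polynomial size.

\paragraph{Correctness.}
Given a $G$-decomposition of $A_G$ with bond dimension $k$, contract the edges inside each part. This gives a $(k_1,k_2,k_3)$-decomposition of $A$. By Theorem~\ref{thm:matrix} and Lemma~\ref{lem:packing}, the scalar system is solvable.

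Conversely, given a solution, we realize \eqref{eq:witness} on $G$. Each edge inside a part carries a flag and an index in $[w]$. This needs at most $(|\mathcal E|+1)w\le k$ values. A core vanishes unless all such edges at its vertex carry that vertex's flag. Since the parts are connected, a tuple with mixed flags contracts to zero.

Under a box flag, a core puts its local value on the edges to other parts, and the index $1$ on the edges inside its part. Under the flag $*$, the vertices $v_1$, $v_2$ and $v_3$ hold the relevant blocks of $\wh L_e$, $B(e_i)$ and $D(e_j)$ on their path edges. Every other vertex copies the index along each path that passes through it. All remaining edges carry the index $1$.

The three parts contract to the three maps in \eqref{eq:witness}. Every core entry is $0$, $1$, a coefficient of the matrix system, or an entry of its solution. This also proves the last claim.
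\end{proof}

\subsection{The Algorithm}

Root the tree of Theorem~\ref{thm:gh}. Let $\mathcal D_v$ consist of $v$ and its descendants. Let $\mathcal B_v$ be the space of arrays with one index in $[k]$ for each edge of $G$ leaving $\mathcal D_v$. Then $\dim\mathcal B_v\le k^\lambda$.

For an index tuple $\mathbf i$ on $\mathcal D_v$, let $a_v(\mathbf i)=A(\mathbf i,\cdot)$ be the corresponding slice, and let $\mathcal R_v$ be the span of these slices. At the root we take $\mathcal B_v=\mathcal R_v=\R$. If $A$ has $G$-rank at most $k$, then $\dim\mathcal R_v\le k^\lambda$.

Let $c_1,\dots,c_p$ be the children of $v$. A linear relation among slices persists when more indices are fixed. So for each value $i$ of the index at $v$ there is a multilinear map $\tau_{v,i}:\prod_j\mathcal R_{c_j}\to\mathcal R_v$ with
\begin{align*}
\tau_{v,i}\big(a_{c_1}(\mathbf i_1),\dots,a_{c_p}(\mathbf i_p)\big)=a_v(i,\mathbf i_1,\dots,\mathbf i_p).
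\end{align*}
For an array $g$ at $v$ and arrays $y_j\in\mathcal B_{c_j}$, let $g[y_1,\dots,y_p]\in\mathcal B_v$ be their contraction along all shared edges of $G$.

\begin{lemma}\label{lem:certificate}
The tensor $A$ has $G$-rank at most $k$ if and only if there are subspaces $\Gamma_v\subset\mathcal B_v\oplus\mathcal R_v$ and arrays $g_{v,i}$ with the following properties. At the root, $\Gamma_v=\{(x,x):x\in\R\}$. For all $v$ and $i$,
\begin{align}\label{eq:local}
\big(g_{v,i}[y_1,\dots,y_p],\ \tau_{v,i}(z_1,\dots,z_p)\big)\in\Gamma_v
\qquad\text{whenever all }(y_j,z_j)\in\Gamma_{c_j}.
\end{align}
\end{lemma}

\begin{proof}
For given arrays $g_{v,i}$, let $N_v(\mathbf i)\in\mathcal B_v$ be the contraction of the network on $\mathcal D_v$. If \eqref{eq:local} holds, induction from the leaves gives $(N_v(\mathbf i),a_v(\mathbf i))\in\Gamma_v$. At the root this says that the network equals $A$.

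Conversely, given a decomposition, let $\Gamma_v$ be the span of these pairs for every $v$ other than the root. Then \eqref{eq:local} holds on spanning sets. It extends to their spans because its left side is multilinear in the pairs $(y_j,z_j)$.
\end{proof}

\begin{algorithm}[ht]
\caption{Deciding the $G$-rank}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{NetworkRank}{$A,k$}
\State In each mode $v$, keep only a basis of the slices. Reject if more than $k^{\deg v}$ remain.
\State Compute all $\mathcal R_v$ and $\tau_{v,i}$. Reject if some $\dim\mathcal R_v>k^\lambda$.
\State For each non-root $v$, create variables for an operator $M_v$ on $\mathcal B_v\oplus\mathcal R_v$.
\State Write a formula stating that $M_v^2=M_v$ for all these $v$, and that every linear system \eqref{eq:local} for $g_{v,i}$ is solvable when $\Gamma_v$ is the image of $M_v$.
\State \Return whether the formula is satisfiable. \Comment{Theorem~\ref{thm:renegar}}
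\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Main Result}

\begin{theorem}[Formal version of Theorems~\ref{thm:cycle} and~\ref{thm:networks}]\label{thm:main}
Fix a connected simple graph $G$ with $\lambda=\lambda(G)\ge2$. Let $|A|$ denote the bit length of the input tensor. Consider the problem of deciding, given $A$ and $k$, whether $A$ has $G$-rank at most $k$ over $\R$.
\begin{enumerate}
\item The problem is $\exists\R$-complete.
\item Algorithm~\ref{alg:main} solves it in time $2^{O(k^{2\lambda}\log(2k))}\poly(|A|)$.
\item Under ETH, for no $\delta>0$ can it be solved in time $2^{k^{2\lambda-\delta}}\poly(|A|)$.
\item Under ETH, no algorithm with the running time in item 3 outputs rational cores of bond dimension $k$ whose contraction $\wh A$ satisfies
\begin{align*}
\|\wh A-A\|_F^2\le\kappa\cdot\min_{G\text{-rank}(A')\le k}\|A'-A\|_F^2
\end{align*}
for a finite $\kappa$. This holds even if $\kappa$ may depend on the input, and even if the guarantee is required only when the minimum is attained by integer cores with entries at most $\poly(k)$.
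\end{enumerate}
\end{theorem}

\begin{proof}
Hardness in item 1 is Theorem~\ref{thm:reduction}. The $G$-rank is at most the number of entries of $A$, so we may assume that $k$ is polynomially bounded. The problem is then a system of polynomial equations of polynomial size, and it lies in $\exists\R$.

For item 3, apply Theorem~\ref{thm:reduction} to the scalar system of a 3-CNF formula. Since $k\le s^{1/(2\lambda)+o(1)}$, we have $k^{2\lambda-\delta}=o(s)$. The assumed algorithm would contradict ETH.

For item 4, use the same instances. If the formula is satisfiable, then the minimum is zero, and it is attained by integer cores with entries $O(s)\le\poly(k)$. So the output must be an exact decomposition. If the formula is unsatisfiable, no exact decomposition exists. Running the algorithm with a clock and checking its output therefore decides the formula in time $2^{o(s)}$.

For item 2, deleting a slice that is a linear combination of other slices does not change the $G$-rank. Both rejections follow from the rank of the flattening across a cut. Correctness is then Lemma~\ref{lem:certificate}.

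\paragraph{Time complexity.}
The preprocessing is linear algebra on the input. The operators $M_v$ have $\nu=O(k^{2\lambda})$ entries in total. It suffices to impose \eqref{eq:local} on the columns of the matrices $M_{c_j}$. Membership in $\Gamma_v$ means being annihilated by $I-M_v$, where at the root $M_v$ is a fixed projection.

We thus obtain $\poly(k)$ linear systems $Hg=b$, each of size $\poly(k)$. Their coefficients are polynomials of bounded degree in the $\nu$ variables. Such a system is solvable if and only if $H$ and $[H\ b]$ have the same rank. The rank of a real matrix $H$ is determined by which coefficients of the characteristic polynomial of $H^\top H$ vanish.

Hence the formula has size $\poly(k)$ and uses polynomials of degree $\poly(k)$. These can be expanded in time $(2k)^{O(\nu)}\poly(|A|)$. Theorem~\ref{thm:renegar} decides the formula within the same bound.
\end{proof}

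Items 3 and 4 apply to randomized algorithms under the randomized form of ETH, with the same proof.

\section{Unconditional Consequences}\label{sec:consequences}

We now return to the triangle and to the field $\R$.

\begin{corollary}\label{cor:bits}
For infinitely many $k$ there is a tensor with entries in $\{0,\pm1,\pm2\}$, dimensions $\poly(k)$ and cycle rank at most $k$, such that every decomposition into $k\times k$ matrices has an entry of magnitude at least $2^{2^{k^{4-o(1)}}}$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:reduction} to the $s$ constraints $x_0=1$, $x_1=x_0+x_0$ and $x_{i+1}=x_ix_i$. Then $s\ge k^{4-o(1)}$. By Lemma~\ref{lem:packing}, every solution of the matrix system has the entry $2^{2^{s-2}}$.

Take a decomposition in which every core matrix has Frobenius norm at most $\Lambda$. By Theorem~\ref{thm:rigid}, $\alpha(E_{a,b})=p_aq_b^\top$ outside the corner, where $p_a$ is a column of $P$ and $q_b^\top$ is a row of $Q$. The slice of $E_{k,k}$ contains an entry equal to $1$, so $\|\alpha(E_{k,k})\|_F\ge\Lambda^{-2}$. For all $a,b$ it follows that
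\begin{align*}
\|p_a\|_2\|q_b\|_2=\frac{\|\alpha(E_{a,k})\|_F\,\|\alpha(E_{k,b})\|_F}{\|\alpha(E_{k,k})\|_F}\le\Lambda^4.
\end{align*}
In the proof of Theorem~\ref{thm:matrix}, each entry of the solution is a sum of $u$ entries of a matrix $Q\beta(0,e_i)\gamma(0,e_j)P$. Hence $2^{2^{s-2}}\le u\Lambda^6$, which gives the claim.
\end{proof}

Let $\mathrm{MM}_N$ be the form $\tr(XYZ)$ on $N\times N$ matrices, and let $\boxtimes$ denote the Kronecker product of third-order tensors. Passing from $A$ to $A\boxtimes\mathrm{MM}_N$ adds a maximally entangled pair of dimension $N$ on each edge of the triangle.

\begin{corollary}\label{cor:undecidable}
Given an integer tensor $A$ and an integer $k$, it is undecidable whether $A\boxtimes\mathrm{MM}_N$ has cycle rank at most $kN$ for some $N\ge1$.
\end{corollary}

\begin{proof}
Take an integer $(t,1)$-system. Let $A$ be the tensor \eqref{eq:tensor} with $u=r=1$ and $k_1=k_2=k_3=k=50t$. The form $A\boxtimes\mathrm{MM}_N$ is
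\begin{align*}
\tr\Big(\Big(X+\sum_e\wh L_e\otimes\Xi_e\Big)YZ\Big)+\sum_eC_e\tr(\Xi_eyz),
\end{align*}
where $\Xi_e,y,z$ are $N\times N$ matrices and all other dimensions are multiplied by $N$.

Suppose that the equations, with right sides $C_eI$, have a solution in $N\times N$ matrices. Then $B^a(y)=yS_a$ and $D^b(z)=S_bz$ give a decomposition with bond dimension $kN$, as in \eqref{eq:witness}. Conversely, restricting to $\Xi_e=\xi_eI$ gives the tensor \eqref{eq:tensor} with $u=r=N$. So by Theorem~\ref{thm:matrix}, a decomposition with bond dimension $kN$ yields a solution in $N^2\times N^2$ matrices. Hence a suitable $N$ exists if and only if the equations have a real matrix solution of some positive size.

Bridson and Wilton \cite{bw15} proved that it is undecidable whether a finitely presented group has a nontrivial finite quotient. Given generators $g_i$, write equations for their inverses and for the relations. Add the equation $\sum_i(g_i-I)T_i=I$ in new unknowns $T_i$. Auxiliary unknowns put all of these in the form of Definition~\ref{def:matrix}.

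A matrix solution gives a nontrivial linear image of the group. This image has a nontrivial finite quotient, since finitely generated linear groups are residually finite \cite{m40}. Conversely, a nontrivial finite quotient has a nontrivial irreducible real representation. There the images of the matrices $g_i-I$ span a nonzero invariant subspace, which must be the whole space. So the matrices $T_i$ exist.
\end{proof}

\end{document}
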